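# Asymptotically Optimal Greedy Rounding for Max-Min Eigenvalue Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *max-min eigenvalue augmentation*, at most $k$ of the positive semidefinite matrices $A_1,\dots,A_m$ are added to a positive semidefinite matrix $M$ so as to maximize the minimum eigenvalue. Let $R$ and $W$ be the largest trace and the largest eigenvalue among the $A_i$. Lamperski, Yang and Prokopyev showed that independent rounding of the semidefinite relaxation gives a $1/4$-approximation, with constant probability, when the optimal increase is $\Omega(R\ln k)$.

We give a deterministic rounding method that is a $(1-\epsilon)$-approximation once the optimal increase is at least $4\epsilon^{-2}W\ln(1+20R/W)$. This condition involves neither $k$ nor the dimension. We also determine the best possible ratio at this scale. If the optimal increase is at least $aW\ln(R/W)$ with $a>1$, then as $R/W\to\infty$ our guarantee tends to the root $\rho\in(0,1)$ of $1-\rho+\rho\ln\rho=1/a$, and exceeding $\rho$ by any constant is NP-hard. For $a\le1$ the best polynomial-time ratio tends to zero unless P = NP. The method uses a potential that interpolates between the matrix exponential and the Batson–Spielman–Srivastava barrier.

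## 1. Introduction

Let $M,A_1,\dots,A_m$ be $n\times n$ symmetric positive semidefinite (PSD) matrices, and let $k<m$ be a positive integer. Write $A(J)=\sum_{i\in J}A_i$. The *max-min eigenvalue augmentation* problem is

$$\mathrm{OPT}=\max\{\lambda_{\min}(M+A(J)) : J\subseteq[m],\ |J|\le k\}. \tag{1}$$

Its rank-one instances include Bayesian E-optimal design and algebraic connectivity augmentation. Matrices of higher rank model batches of experiments or groups of edges. The semidefinite relaxation of (1) is

$$\max\Big\{\lambda_{\min}\Big(M+\sum_i x_iA_i\Big) : x\in[0,1]^m,\ \sum_i x_i\le k\Big\}. \tag{2}$$

Denote its value by $\lambda_{\min}(M)+\mathrm{INC}$. Then INC is at least the *optimal increase* $\mathrm{OPT}-\lambda_{\min}(M)$. We assume $\mathrm{INC}>0$ and put

$$R=\max_i\operatorname{tr}A_i,\qquad W=\max_i\lambda_{\max}(A_i).$$

The ratio $R/W$ lies between $1$ and the largest rank of an $A_i$.

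**Simple randomized rounding.** Lamperski et al. (2025) take an optimal $x$ for (2) and select each $i$ independently with probability $x_i$. Their main result (Theorem 4.1 and Corollary 4.3) assumes $k\ge2$ and $\mathrm{INC}\ge2^{14}e^2R\ln k$. It states that, with probability at least $29/64$, the outcome is feasible and has value at least $\mathrm{OPT}/4$. They ask how tight this is.

**Rank-one rounding.** For rank-one matrices, Allen-Zhu et al. (2021) and Lau et al. (2025) round the E-optimal design relaxation in regimes with $k\ge n$. Yalamanchili and Bhaskara (2026) obtain a constant-factor approximation for algebraic connectivity using $O(k)$ edges. Their rounding lemma allows an arbitrary $M$ and has no logarithmic loss. It concerns rank-one matrices and returns a multiset, which need not be feasible for (1).

**Higher rank.** Recent algorithms for the Kadison–Singer problem sign PSD matrices of arbitrary rank. Jadbabaie et al. (2026) obtain discrepancy $3.37\|\sum_i\operatorname{tr}(A_i)A_i\|^{1/2}$. For matrices of rank at most $s$ and norm at most $\delta$ that sum to the identity, Kathuria (2026), Song and Yue (2026) and Bansal (2026) obtain $O(\sqrt{\delta\log 2s})$. So a logarithm of the rank is already known to be the natural scale for two-sided signing. These theorems have no budget constraint and lose constant factors, whereas at this scale the constant determines the approximation ratio of (1).

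For diagonal matrices, logarithmic dependence on column sums is familiar from covering integer programs, where the budget is relaxed instead of the objective (Chen et al., 2015; Chekuri & Quanrud, 2018).

### 1.1. Summary of approach, contributions, and organization

**Approach.** Independent rounding pays for the logarithm of the intrinsic dimension $kR/\mathrm{INC}$. To remove the factor $k$, we choose the matrices one at a time using the potential

$$\Phi(H)=\operatorname{tr}(e^{\theta H}-I)^{-1}.$$

On large eigenvalues, $\Phi$ behaves like the exponential potential of the Chernoff method, which gives the exact Poisson rate. On small eigenvalues, it behaves like the barrier of Batson et al. (2012), which keeps them positive even when $\Phi$ is of order $k$. A strong form of the Golden–Thompson inequality treats both ranges at once.

Several ingredients come from earlier work:

- Exchanging a fraction of the relaxed solution for one matrix, found by weighted averaging, follows Batson et al. (2012) and Yalamanchili and Bhaskara (2026).
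- Subtracting a tangent line to remove the ambient dimension follows Hsu et al. (2012) and Minsker (2017).
- The rescaling that prevents repetitions is modeled on the sampling scheme of Brewer (1975).
- The function $1/(e^{\theta s}-1)$ is the Bose–Einstein occupation function, used in continuous semidefinite optimization by Minervini et al. (2026).

**Contributions and organization.** Let

$$\varphi(y)=1-y+y\ln y,\qquad y\in[0,1].$$

This is the Poisson lower-tail rate, and it decreases strictly from $1$ to $0$. Define $\rho(a)$ by $\varphi(\rho(a))=1/a$ for $a>1$, and put $\rho(a)=0$ for $0<a\le1$.

Section 2 collects preliminaries. Section 3 gives a selection theorem for sums of PSD matrices (Theorem 3.1). Section 4 derives the approximation guarantees (Theorem 4.1 and Corollary 4.2). It also shows that simple randomized rounding cannot avoid $\ln k$, so a different method is necessary (Proposition 4.3). Section 5 gives the matching hardness result (Theorem 5.1).

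In the following comparison, $o(1)$ refers to $R/W\to\infty$ with $a$ fixed.

| Result | Lower bound assumed on INC | Ratio |
|---|---|---|
| Lamperski et al. (2025) | $2^{14}e^2R\ln k$ | $1/4$, with probability $29/64$ |
| Corollary 4.2(i) | $4\epsilon^{-2}W\ln(1+20R/W)$ | $1-\epsilon$, deterministic |
| Corollary 4.2(ii) | $aW\ln(R/W)$ | $\rho(a)-o(1)$, deterministic |
| Theorem 5.1 | $aW\ln(R/W)$ | $\rho(a)+\epsilon$ is NP-hard |

## 2. Background and preliminaries

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ and $x(J)=\sum_{i\in J}x_i$. Whenever a parameter $\theta$ is in use, $c=1-e^{-\theta}$.

### 2.1. Trace inequalities

The first result follows from the inequality of Araki (1990) and the Lie–Trotter formula; see also Hiai and Petz (1993).

**Theorem 2.1.** *For symmetric matrices $P,Q$ and every integer $j\ge1$,*
$$\operatorname{tr}e^{j(P+Q)}\le\operatorname{tr}\big(e^{P/2}e^Qe^{P/2}\big)^j.$$

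The second is needed only for Proposition 4.3.

**Theorem 2.2** (Tropp, 2015, Lemma 3.5.1). *For independent bounded random symmetric matrices $Y_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$

We also use three elementary facts. First, convexity of the scalar exponential gives

$$e^{-\theta A}\preceq I-cA\qquad\text{for }0\preceq A\preceq I. \tag{3}$$

Second, for $B\succ0$ and $A\succeq0$,

$$(B+A)^{-1}\preceq B^{-1}-\frac{B^{-1}AB^{-1}}{1+\langle A,B^{-1}\rangle}. \tag{4}$$

Indeed, $Q=B^{-1/2}AB^{-1/2}$ satisfies $(I+Q)^{-1}=I-Q(I+Q)^{-1}\preceq I-Q/(1+\operatorname{tr}Q)$.

Third, let $f$ be smooth, convex and decreasing on $(0,\infty)$. Then on positive definite matrices, $H\mapsto\operatorname{tr}f(H)$ is convex, is decreasing in the PSD order, and has gradient $f'(H)$.

### 2.2. Normalization

Let $x$ be optimal for (2). Define

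$$B=M-\lambda_{\min}(M)I,\qquad C=\sqrt{\mathrm{INC}}\,\Big(B+\sum_ix_iA_i\Big)^{-1/2},\qquad \tilde A_i=\frac{CA_iC}{W}.$$

Put $\tilde X=\sum_ix_i\tilde A_i$ and $\Delta=\mathrm{INC}/W$.

**Lemma 2.3.** *We have $0\preceq\tilde A_i\preceq I$, $\operatorname{tr}\tilde A_i\le R/W$, $\tilde X\preceq\Delta I$ and $\Delta\le k$. If $\tilde A(J)\succeq\tilde X-hI$, then*
$$\lambda_{\min}(M+A(J))\ge\lambda_{\min}(M)+W(\Delta-h).$$

*Proof.* See Appendix A.1. □

## 3. Dimension-free selection theorem

For parameters $\theta,\gamma>0$, define

$$\Gamma(\Delta,r)=\frac1\theta\left[\frac{c\Delta}{1+\gamma}-\ln\Big(1+\frac{10cr}{\gamma}\Big)\right]. \tag{5}$$

**Theorem 3.1.** *Let $r\ge1$, and let $0\preceq A_i\preceq I$ and $\operatorname{tr}A_i\le r$ for $i\in[m]$. Let the entries of $x\in[0,1]^m$ sum to an integer $k$. Suppose that $X=\sum_ix_iA_i\preceq\Delta I$, where $1\le\Delta\le kr$. For all $\theta,\gamma>0$, the greedy method below returns a set $J$ with $|J|=k$ and*
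$$A(J)\succeq X-hI,\qquad h=\Delta-\Gamma(\Delta,r).$$

*Proof.* See Appendix A.6. □

**Proof preliminaries.** We may assume that every trace equals $r$. To arrange this, give each $A_i$ its own $\lceil r\rceil$ new diagonal coordinates, with entries $(r-\operatorname{tr}A_i)/\lceil r\rceil\le1$. The new entries of $X$ are at most $1\le\Delta$, so the hypotheses persist. The conclusion restricts to the original coordinates. In the proof, $n$ denotes the enlarged dimension.

Let $f(s)=1/(e^{\theta s}-1)$ and $\Phi(H)=\operatorname{tr}f(H)$. Since $f(s)=\sum_{j\ge1}e^{-j\theta s}$, the function $f$ is decreasing and log-convex on $(0,\infty)$. Also, $f'=-\theta(f+f^2)$. Set

$$\kappa=\frac c\theta<1,\qquad b=1-\frac{\kappa}{1+\gamma},\qquad d=\frac{kr}{\Delta}\ge1,\qquad h_0=\frac1\theta\ln\Big(1+\frac{10cr}\gamma\Big).$$

Then $h=h_0+b\Delta$ and $f(h_0)=\gamma/(10cr)$.

For $|J|\le k$, let $D_J=(1+\gamma)k-x(J)$, and let $p_i=x_i/D_J$ for $i\notin J$. Define

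$$P_J=\sum_{i\notin J}p_iA_i,\qquad H_J=hI-X+A(J)+\kappa(k-|J|)P_J,\qquad K_J=H_J-\kappa P_J.$$

The last term of $H_J$ is a discounted credit for the choices still to be made. The definitions give

$$\sum_{i\notin J}p_i=1-\frac{\gamma k}{D_J},\qquad P_J\preceq\frac{X}{D_J},\qquad D_J\ge\gamma k+k-|J|. \tag{6}$$

**Greedy method.** Start with $J=\emptyset$. While $|J|<k$, add an index $i\notin J$ that minimizes $\Phi(K_J+A_i)$, up to an additive error of $f(h)/(4k)$.

The method evaluates $\Phi$ at most $km$ times.

**Proof outline.** Call $J$ *good* if $H_J\succ0$ and $\Phi(H_J)\le\Phi(H_\emptyset)+|J|f(h)/(4k)$. The empty set is good because $H_\emptyset=hI-bX\succeq h_0I$. A good set of size $k$ satisfies the theorem, so it suffices to show that each step preserves goodness.

The first lemma bounds the gain from adding one matrix.

**Lemma 3.2.** *Let $K\succ0$, $0\preceq A\preceq I$ and $G=f(K)$. Then*
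$$\Phi(K)-\Phi(K+A)\ge\frac{c\langle A,G+G^2\rangle}{1+c\langle A,G\rangle}.$$

*Proof.* See Appendix A.2. □

The potential itself can grow with $n$, but its $d$ largest terms stay bounded.

**Lemma 3.3.** *Let $J$ be good, and let $w_1,\dots,w_n\in[0,1]$ have sum at most $d$. Then*
$$\sum_jw_jf(\lambda_j(H_J))\le2df(h_0)=\frac{\gamma k}{5c\Delta}.$$

*Proof.* See Appendix A.3. □

This controls the average denominator in Lemma 3.2.

**Lemma 3.4.** *If $J$ is good, then $K_J\succ0$ and $c\langle X,f(K_J)\rangle\le\gamma k$.*

*Proof.* See Appendix A.4. □

The last lemma accounts for removing the chosen index from the pool.

**Lemma 3.5.** *If $|J|<k$ and $i\notin J$, then for some $\tau\in(0,1]$,*
$$H_{J\cup\{i\}}\succeq(1-\tau)H_J+\tau(K_J+A_i).$$

*Proof.* See Appendix A.5. □

## 4. Approximation guarantee for greedy rounding

*Greedy rounding* solves (2), normalizes as in Subsection 2.2, and runs the greedy method.

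**Theorem 4.1.** *For every instance of (1) and all $\theta,\gamma>0$, greedy rounding returns a feasible set $J$ with*
$$\lambda_{\min}(M+A(J))-\lambda_{\min}(M)\ \ge\ \frac1\theta\left[\frac{(1-e^{-\theta})\,\mathrm{INC}}{1+\gamma}-W\ln\Big(1+\frac{10(1-e^{-\theta})R}{\gamma W}\Big)\right].$$

*Proof.* See Appendix A.7. □

Call an instance *$(a,r)$-admissible* if $R\le rW$ and $\mathrm{OPT}-\lambda_{\min}(M)\ge aW\ln r$.

**Corollary 4.2.** *With suitable $\theta$ and $\gamma$, greedy rounding has the following guarantees.*

*(i) It increases the minimum eigenvalue by at least*
$$\mathrm{INC}-2\sqrt{W\cdot\mathrm{INC}\cdot\ln(1+20R/W)}.$$
*Hence, for $\epsilon\in(0,1)$, it is a $(1-\epsilon)$-approximation if $\mathrm{INC}\ge4\epsilon^{-2}W\ln(1+20R/W)$.*

*(ii) Fix $a>1$. On $(a,r)$-admissible instances, its ratio is at least $\rho(a)-O_a(\ln\ln r/\ln r)$ as $r\to\infty$. The same holds if only $R\le rW$ and $\mathrm{INC}\ge aW\ln r$ are assumed.*

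*Proof.* See Appendix A.7. □

Since $\ln(1+20r)\le r\ln21$ for $r\ge1$, part (i) gives the ratio $1/4$ whenever $\mathrm{INC}\ge22R$. By part (ii), $\mathrm{INC}\ge2.48\,W\ln(R/W)$ suffices for that ratio when $R/W$ is large. Appendix A.8 treats finite precision.

The next result locates simple randomized rounding on the same curve.

**Proposition 4.3.** *Let $J$ contain each $i$ independently with probability $x_i$, where $x$ is optimal for (2).*

*(i) For $y\in(0,1)$,*
$$\mathbb P\big(\lambda_{\min}(M+A(J))<\lambda_{\min}(M)+y\,\mathrm{INC}\big)\le\frac{8kR}{\mathrm{INC}}\,e^{-\varphi(y)\mathrm{INC}/W}.$$

*(ii) Let $a>0$ and $\rho(a)<y<1$. There are instances with $k\to\infty$, $k<n$, $R=W=1$ and optimal increase at least $a\ln k$, together with optimal solutions $x$, for which $\lambda_{\min}(M+A(J))\le y\,\mathrm{OPT}$ with probability tending to $1$.*

*Proof.* See Appendix A.9. □

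Thus independent rounding reaches the ratio $\rho(a)$ at $\mathrm{INC}=aW\ln(kR/W)$, and the $k$ inside the logarithm is necessary. Greedy rounding reaches it asymptotically at $aW\ln(R/W)$.

## 5. Matching hardness of approximation

**Theorem 5.1.** *Fix $a,\epsilon>0$, and let $r$ be a sufficiently large constant. Unless P = NP, no polynomial-time algorithm returns a feasible solution of value at least $(\rho(a)+\epsilon)\mathrm{OPT}$ on every $(a,r)$-admissible instance. This holds even when $M=0$, $k<n$, and the $A_i$ are diagonal with entries in $\{0,1\}$.*

*Proof.* See Appendix A.10. □

**Proof outline.** We reduce from Label Cover using the partition gadget of Feige (1998), in the form described by Manurangsi (2019). All gadget parameters are constant, as in Trevisan (2001).

A satisfying labeling covers every gadget element exactly once. If Label Cover has small value, then every selection leaves some gadget whose coverage has Laplace transform almost as large as that of a Poisson variable of mean one. Poisson behavior of this kind also underlies the multi-coverage bounds of Barman et al. (2019).

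Each of our coordinates adds the coverages of $T\approx a\ln r$ gadget elements. A fraction at least about $e^{-T\varphi(y)}$ of these sums is then at most $yT$. So about $e^{T\varphi(y)}$ well-chosen coordinates per gadget detect every selection, and this number is less than $r$ when $y>\rho(a)$.

## 6. Discussion

Assuming P ≠ NP, Corollary 4.2 and Theorem 5.1 show that the best polynomial-time ratio on $(a,r)$-admissible instances converges to $\rho(a)$ as $r\to\infty$. The hard instances are diagonal and have $M=0$. In this limit, therefore, neither a prior nor noncommutativity makes the problem harder to approximate.

Two regimes remain open here. For bounded $R/W$, we do not claim that the constants in Corollary 4.2 are optimal. Theorem 5.1 also keeps $a$ fixed, so it does not determine the smallest possible loss when $\mathrm{INC}/W$ grows like a power of $R/W$.

## A. Omitted proofs

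### A.1. Proof of Lemma 2.3

Since $B+\sum_ix_iA_i\succeq\mathrm{INC}\cdot I$, we have $0\prec C\preceq I$. This gives both bounds on $\tilde A_i$. Next, $CBC/W+\tilde X=\Delta I$ and $B\succeq0$, so $\tilde X\preceq\Delta I$. Weyl's inequality gives $\mathrm{INC}\le\lambda_{\max}(\sum_ix_iA_i)\le kW$.

The last claim is trivial if $h>\Delta$. Otherwise, its hypothesis gives $C(B+A(J))C\succeq W(\Delta-h)I$. Hence
$$B+A(J)\succeq W(\Delta-h)C^{-2}\succeq W(\Delta-h)I.\qquad\square$$

### A.2. Proof of Lemma 3.2

Let $Y=e^{-\theta K}$ and $Z=Y-cY^{1/2}AY^{1/2}$. By (3),
$$0\preceq Y^{1/2}e^{-\theta A}Y^{1/2}\preceq Z\preceq Y\prec I.$$
Theorem 2.1 and monotonicity of eigenvalues give
$$\Phi(K+A)=\sum_{j\ge1}\operatorname{tr}e^{-j\theta(K+A)}\le\sum_{j\ge1}\operatorname{tr}Z^j=\operatorname{tr}(I-Z)^{-1}-n.$$
Apply (4) to $I-Z=(I-Y)+cY^{1/2}AY^{1/2}$ and take traces. The right side above is then at most
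$$\operatorname{tr}(I-Y)^{-1}-n-\frac{c\langle A,Y(I-Y)^{-2}\rangle}{1+c\langle A,Y(I-Y)^{-1}\rangle}.$$
Finally, $\operatorname{tr}(I-Y)^{-1}-n=\Phi(K)$, $Y(I-Y)^{-1}=G$, and $Y(I-Y)^{-2}=G+G^2$. □

### A.3. Proof of Lemma 3.3

Let $g(s)=f(s)-f(h)-f'(h)(s-h)$. It is nonnegative by convexity. With $y=f'(h)(s-h)/f(h)$, log-convexity gives $f(s)\ge f(h)e^y$. Since $2+2y-e^y\le2\ln2<3/2$, we get

$$f(s)-2g(s)=2f(h)(1+y)-f(s)\le\tfrac32f(h)\qquad(s>0). \tag{7}$$

Each eigenvalue $\xi$ of $X$ lies in $[0,\Delta]$, so convexity gives
$$f(h-b\xi)-f(h)\le\frac{\xi}{\Delta}\big(f(h_0)-f(h)\big).$$
Summing and using $\operatorname{tr}X=kr$ yields $\Phi(H_\emptyset)-nf(h)\le d(f(h_0)-f(h))$.

Because all traces equal $r$,
$$\operatorname{tr}(H_J-hI)=r(k-|J|)\Big(\kappa\sum_{i\notin J}p_i-1\Big)\le0.$$
As $f'(h)<0$, $J$ is good, and $d\ge1$, it follows that
$$\operatorname{tr}g(H_J)\le\Phi(H_J)-nf(h)\le d\big(f(h_0)-\tfrac34f(h)\big).$$
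By (7),
$$\sum_jw_jf(\lambda_j(H_J))\le2\operatorname{tr}g(H_J)+\tfrac32df(h)\le2df(h_0).\qquad\square$$

### A.4. Proof of Lemma 3.4

Put $t=c\lambda_{\max}(P_J)$. By (6) and $A_i\preceq I$, we have $t\le\min\{1,c\Delta/(\gamma k)\}$.

Let $y_j=e^{\theta\lambda_j(H_J)}-1=1/f(\lambda_j(H_J))$. Lemma 3.3, with a single weight equal to $1$, gives $y_j\ge5c\Delta/(\gamma k)\ge5t$.

By Weyl's inequality, $\theta\lambda_j(K_J)\ge\theta\lambda_j(H_J)-t$. Since $e^t-1\le2t$ on $[0,1]$,
$$e^{\theta\lambda_j(K_J)}-1\ge e^{-t}\big(y_j-(e^t-1)\big)\ge\frac{3y_j}{5e}\ge\frac{y_j}5.$$
Thus $K_J\succ0$ and $f(\lambda_j(K_J))\le5f(\lambda_j(H_J))$.

Let $v_j$ be corresponding orthonormal eigenvectors of $K_J$. The weights $w_j=v_j^\top Xv_j/\Delta$ lie in $[0,1]$ and sum to $d$. A second use of Lemma 3.3 gives
$$\langle X,f(K_J)\rangle=\Delta\sum_jw_jf(\lambda_j(K_J))\le5\Delta\cdot\frac{\gamma k}{5c\Delta}=\frac{\gamma k}{c}.\qquad\square$$

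### A.5. Proof of Lemma 3.5

Let $\ell=k-|J|\ge1$. By (6), $\ell p_i<1$. Hence
$$\tau:=\frac{1-\ell p_i}{1-p_i}=1-\frac{(\ell-1)p_i}{1-p_i}\in(0,1].$$
Since $D_{J\cup\{i\}}=(1-p_i)D_J$, we have $P_{J\cup\{i\}}=(P_J-p_iA_i)/(1-p_i)$. Therefore
$$\begin{aligned}H_{J\cup\{i\}}-H_J&=A_i+\kappa(\ell-1)\frac{P_J-p_iA_i}{1-p_i}-\kappa\ell P_J\\&=\big(1-\kappa(1-\tau)\big)A_i-\kappa\tau P_J\ \succeq\ \tau(A_i-\kappa P_J),\end{aligned}$$
where the last step uses $\kappa\le1$. □

### A.6. Proof of Theorem 3.1

Let $J$ be good with $|J|<k$. By Lemma 3.4, $G=f(K_J)$ is well defined. For $i\notin J$, let $q_i=p_i(1+c\langle A_i,G\rangle)$. These weights are not all zero, because $x(J)<k$. By (6) and Lemma 3.4,
$$\sum_{i\notin J}q_i\le1-\frac{\gamma k}{D_J}+\frac{c\langle X,G\rangle}{D_J}\le1.$$
Lemma 3.2 gives
$$\sum_{i\notin J}q_i\big(\Phi(K_J)-\Phi(K_J+A_i)\big)\ge c\langle P_J,G+G^2\rangle\ge0.$$
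So some $i\notin J$ satisfies
$$\begin{aligned}\Phi(K_J+A_i)&\le\Phi(K_J)-c\langle P_J,G+G^2\rangle\\&=\Phi(K_J)+\langle f'(K_J),H_J-K_J\rangle\le\Phi(H_J).\end{aligned}$$
The equality uses $\theta\kappa=c$, and the last inequality is convexity of $\Phi$.

The index $i$ chosen by the method therefore has $\Phi(K_J+A_i)\le\Phi(H_J)+f(h)/(4k)$. By Lemma 3.5, $H_{J\cup\{i\}}\succ0$. The same lemma, with monotonicity and convexity of $\Phi$, gives
$$\Phi(H_{J\cup\{i\}})\le\Phi(H_J)+\frac{f(h)}{4k}.$$
So $J\cup\{i\}$ is good. After $k$ steps, $H_J=hI-X+A(J)\succ0$. □

### A.7. Proofs of Theorem 4.1 and Corollary 4.2

*Theorem 4.1.* Increasing entries of an optimal $x$ cannot lower its value, so we may assume $\sum_ix_i=k$. Let $r=R/W$ and $\Delta=\mathrm{INC}/W$. The claimed bound is $W\Gamma(\Delta,r)$.

If $\Delta\ge1$, apply Theorem 3.1 to the $\tilde A_i$ and use Lemma 2.3. If $\Delta<1$, then
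$$\ln(1+10cr/\gamma)\ge\ln(1+c/\gamma)\ge\frac c{c+\gamma}>\frac{c\Delta}{1+\gamma}.$$
The bound is then negative, and any feasible set may be returned. □

*Corollary 4.2.* For $y\in[0,1]$, an increase of $y\,\mathrm{INC}$ gives value at least $y(\lambda_{\min}(M)+\mathrm{INC})\ge y\,\mathrm{OPT}$. So it is enough to bound the increase.

For (i), take $\gamma=c/2$. Since $\theta-\theta^2/2\le c\le\theta$, we have $c/(1+\gamma)\ge c-c^2/2\ge\theta-\theta^2$. The increase is thus at least
$$\mathrm{INC}-\theta\,\mathrm{INC}-\frac{W\ln(1+20R/W)}{\theta}.$$
Choose $\theta$ to make the last two terms equal.

For (ii), take $\theta=-\ln\rho(a)$ and $\gamma=1/\ln r$. The increase divided by INC is at least
$$\frac1\theta\left[\frac c{1+\gamma}-\frac{\ln(1+10r\ln r)}{a\ln r}\right]=\frac{c-1/a}{\theta}-O_a\Big(\frac{\ln\ln r}{\ln r}\Big).$$
Finally, $c-1/a=1-\rho(a)-\varphi(\rho(a))=\theta\rho(a)$. □

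### A.8. Finite precision

Suppose the input is rational, and fix $\theta$, $\gamma$ and a small $\zeta>0$. We show that the bound of Theorem 4.1 is attained up to $O(\zeta)\mathrm{INC}$ in polynomial bit complexity. As in A.7, we may assume $\mathrm{INC}\ge W$.

The ellipsoid method and standard numerical linear algebra produce the following rational data:

- numbers $W'\in[W,(1+\zeta)W]$ and $\mu\in[\lambda_{\min}(M)-\zeta W,\lambda_{\min}(M)]$;
- a feasible $x$ with sum $k$, and a number $\Delta$ with $(1-\zeta)\mathrm{INC}\le W'\Delta\le\mathrm{INC}$, such that $S=M-\mu I+\sum_ix_iA_i\succeq W'\Delta I$;
- a matrix $0\prec C\preceq I$ with $(1-\zeta)\Delta I\preceq CSC/W'\preceq\Delta I$.

If $\Delta<1$, return any feasible set. Otherwise, apply Theorem 3.1 to the matrices $CA_iC/W'$. The argument of A.1 gives value at least $\mu+W'(\Gamma(\Delta,R/W)-\zeta\Delta)$, as required.

The padded dimension is polynomial because $R/W\le n$. The matrices $K_J+A_i$ have polynomially bounded norm. By A.4, their eigenvalues satisfy $e^{\theta\lambda}-1\ge c\Delta/(\gamma k)$. The permitted error is at least $e^{-\theta h}/(4k)$, and $h=O(k+\ln n)$. Polynomially many bits therefore suffice for each evaluation of $\Phi$.

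### A.9. Proof of Proposition 4.3

*Part (i).* Normalize as in Subsection 2.2. Let $\theta=-\ln y$, $d=kR/\mathrm{INC}\ge1$, and $Y_i=\theta(x_i-\mathbf 1_{i\in J})\tilde A_i$. By (3), $\log\mathbb Ee^{Y_i}\preceq(\theta-c)x_i\tilde A_i$.

Put $Y=\sum_iY_i$ and $\psi(s)=e^s-1-s\ge0$. Since $\mathbb EY=0$, Theorem 2.2 gives
$$\mathbb E\operatorname{tr}\psi(Y)\le\operatorname{tr}\big(e^{(\theta-c)\tilde X}-I\big)\le de^{(\theta-c)\Delta}.$$
The second step uses convexity on $[0,\Delta]$ and $\operatorname{tr}\tilde X\le d\Delta$.

By Lemma 2.3, the event in (i) implies $\lambda_{\max}(Y)\ge s:=\theta(1-y)\Delta$. Note that $s=(\theta-c)\Delta+\varphi(y)\Delta$. If $\varphi(y)\Delta\ge2$, then $\psi(s)\ge e^s/2$, and Markov's inequality bounds the probability by $2de^{-\varphi(y)\Delta}$. Otherwise, the claimed bound exceeds $1$.

*Part (ii).* For a large integer $T$, put $q=\lfloor e^{T/a}/T\rfloor$, $k=qT$ and $n=k+1$. Let $M$ be diagonal, with its first $q$ entries equal to $0$ and the others equal to $T$. Take $T^2$ copies of $e_je_j^\top$ for each $j\le q$. Then $\mathrm{OPT}=\mathrm{INC}=T\ge a\ln k$, and $x\equiv1/T$ is optimal.

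After rounding, the first $q$ diagonal entries are independent $\mathrm{Bin}(T^2,1/T)$ variables. By Stirling's formula, each equals $\lfloor yT\rfloor$ with probability $e^{-T\varphi(y)+o(T)}$. Since $\varphi(y)<1/a$, at least one does so with probability tending to $1$. □

### A.10. Proof of Theorem 5.1

A *Label Cover* instance consists of a simple biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and maps $\pi_{uv}:\Sigma_U\to\Sigma_V$ for $uv\in E$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. Write $\mathcal N(v)$ for the set of neighbors of $v$. Parallel repetition of bounded-occurrence 3SAT gives the following.

**Theorem A.1** (Feige, 1998; Raz, 1998). *For every $\delta>0$ there is a constant $Q$ such that, on instances with degrees in $[1,Q]$ and alphabet sizes in $[2,Q]$, it is NP-hard to distinguish between these cases:*

- *YES: some labeling satisfies every edge.*
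- *NO: every labeling satisfies at most a $\delta$ fraction of the edges.*

**Parameters.** We may assume $\rho(a)+\epsilon<1$. Let $y_1=\rho(a)+\epsilon/3$ and $y_2=\rho(a)+2\epsilon/3$. Since $\varphi(y_1)<1/a$, we can fix $\eta\in(0,1/100]$ with $\varphi(y_1)+12\eta<1/a$. Take $\delta=\eta^4/4$ and the corresponding $Q$. Set
$$T=\lceil a\ln r\rceil,\qquad p_*=e^{-T(\varphi(y_1)+11\eta)},\qquad N=\lceil T^3Q^2/p_*\rceil.$$
Below, "large $T$" means large in terms of $a$ and $\epsilon$ only.

**Construction.** The matrices are indexed by triples $(t,u,\alpha)\in[T^3]\times U\times\Sigma_U$. Let $M=0$ and $k=T^3|U|<m$.

A *probe* at $v\in V$ is a pair $(t,\omega)$ with $t\in[T^3]$ and $\omega:\Sigma_V\to\mathcal N(v)$. It is *covered* by the triples $(t,u,\alpha)$ that have the same $t$, have $u\in\mathcal N(v)$, and satisfy $\omega(\pi_{uv}(\alpha))=u$. Given a set $J$ of triples, let $\xi(t,\omega)\le Q^2$ count the members of $J$ that cover the probe.

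A *test* at $v$ is a sequence of $T$ probes at $v$ with distinct first components. Its *load* under $J$ is the sum of $\xi$ over these probes. Call $J$ *weak at $v$* if at least a $p_*$ fraction of the tests at $v$ have load at most $y_2T$.

Loads at $v$ depend only on $J\cap([T^3]\times\mathcal N(v)\times\Sigma_U)$, for which there are at most $2^{T^3Q^2}$ possibilities. If $J$ is weak at $v$, then $N$ independent uniform tests all have load above $y_2T$ with probability at most $e^{-Np_*}<2^{-T^3Q^2}$. By the union bound, some list of $N$ tests at $v$ contains a test of load at most $y_2T$ for every $J$ that is weak at $v$. All these objects have constant size, so exhaustive search finds such a list for each $v$.

The coordinates are the $n=N|V|$ listed tests. The matrix of a triple is diagonal. Its entry at a test is $1$ if the triple covers a probe of that test, and $0$ otherwise. A triple covers at most one probe of a test, so $\lambda_{\min}(A(J))$ is the smallest load of a listed test.

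We have $n\ge N|U|/Q>k$. Also $R\le QN\le r$ for large $T$, because
$$\ln(QN)\le T(\varphi(y_1)+11\eta)+O(\ln T)\le\frac{T-1}a\le\ln r.$$

**YES case.** Let $\sigma$ satisfy every edge, and select the $k$ triples $(t,u,\sigma(u))$. A probe $(t,\omega)$ at $v$ is covered exactly once, by the triple with $u=\omega(\sigma(v))$. Every load equals $T$. Thus $W=1$ and $\mathrm{OPT}\ge T\ge a\ln r$, so the instance is admissible.

**NO case.** Fix $J$ with $|J|\le k$. We show that $J$ is weak at some vertex.

**Lemma A.2.** *There is $v\in V$ such that a uniform probe at $v$ satisfies*
$$\mathbb Ee^{-\theta\xi}\ge\exp\big(-(1-e^{-\theta})-10\eta\big)\qquad\text{for all }\theta\ge0.$$

*Proof.* Let $L_{tu}=\{\alpha:(t,u,\alpha)\in J\}$. With $u$ uniform in $\mathcal N(v)$, define
$$\mu_{tv}=\mathbb E_u|L_{tu}|,\qquad q_{tv}=\max_{\beta\in\Sigma_V}\mathbb P_u\big(\beta\in\pi_{uv}(L_{tu})\big).$$
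By biregularity and $|J|\le k$, we have $\mathbb E_{t,v}\mu_{tv}\le1$.

For each $t$, label every $v$ by a maximizer in $q_{tv}$. Label every $u$ by a uniform element of $L_{tu}$, or arbitrarily if this set is empty. In expectation, this labeling satisfies at most a $\delta$ fraction of the edges. Hence the pairs $(t,u)$ with $|L_{tu}|\le\delta^{-1/2}$ contribute at most $\sqrt\delta$ to $\mathbb E_{t,v}q_{tv}$. The other pairs contribute at most $\sqrt\delta$ by Markov's inequality. So $\mathbb E_{t,v}q_{tv}\le2\sqrt\delta=\eta^2$.

Choose $v$ with $\mathbb E_t[\mu_{tv}+q_{tv}/\eta]\le1+\eta$. Then
$$\mathbb E_t\mu_{tv}\le1+\eta,\qquad\mathbb E_tq_{tv}\le2\eta. \tag{8}$$

For fixed $t$, write $\xi(t,\omega)=\sum_\beta\xi_\beta$, where $\xi_\beta$ counts the labels $\alpha\in L_{t,\omega(\beta)}$ with $\pi_{\omega(\beta)v}(\alpha)=\beta$. The $\xi_\beta$ are independent nonnegative integer variables, and their means sum to $\mu_{tv}$. Thus $s_\beta=1-\mathbb Ee^{-\theta\xi_\beta}$ satisfies $s_\beta\le q_{tv}$ and $\sum_\beta s_\beta\le c\mu_{tv}$.

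Put $w=e^{-c\mu_{tv}}$ and $q=q_{tv}$. We claim that $\prod_\beta(1-s_\beta)\ge w-q$. This is trivial if $q\ge w$. Otherwise, $\ln(1-s_\beta)\ge-s_\beta/(1-q)$, and Bernoulli's inequality gives
$$\prod_\beta(1-s_\beta)\ge w^{1/(1-q)}\ge\frac{w-q}{1-q}\ge w-q.$$
Average over $t$, using Jensen's inequality and (8):
$$\mathbb Ee^{-\theta\xi}\ge e^{-c(1+\eta)}-2\eta\ge e^{-c}-3\eta\ge e^{-c}(1-9\eta)\ge e^{-c-10\eta}.\qquad\square$$

**Lemma A.3.** *For large $T$, the set $J$ is weak at the vertex $v$ of Lemma A.2.*

*Proof.* Let $F(\theta)=-\ln\mathbb Ee^{-\theta\xi}-\theta y_1$. By Lemma A.2,
$$F(\theta)\le1-e^{-\theta}-\theta y_1+10\eta\le\varphi(y_1)+10\eta.$$
We have $F(0)=0$ and $F(\theta)<0$ for $\theta\ge2/y_1$. So $F$ attains its maximum over $[0,\infty)$ at some $\theta_0<2/y_1$. At this point $F'(\theta_0)\le0$ and $\theta_0F'(\theta_0)=0$.

Tilt the uniform distribution on probes by the density $e^{-\theta_0\xi}/\mathbb Ee^{-\theta_0\xi}$. This density is at most $e^2$ by Lemma A.2. The tilted mean of $\xi$ is $\nu=y_1+F'(\theta_0)$, so $\nu\le y_1$ and $\theta_0\nu=\theta_0y_1$.

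Draw $T$ independent tilted probes, and let $S$ be the sum of their values of $\xi$. Let $\mathcal E$ be the event that their first components are distinct and $|S-T\nu|\le2Q^2\sqrt T$. The first condition fails with probability at most $\binom T2e^2/T^3$. The second fails with probability at most $1/4$ by Chebyshev's inequality. So $\mathcal E$ has tilted probability at least $1/2$ for large $T$.

On $\mathcal E$, the density of the uniform product law with respect to the tilted one is
$$\exp\big(-TF(\theta_0)+\theta_0(S-T\nu)\big)\ge\exp\Big(-T(\varphi(y_1)+10\eta)-\frac{4Q^2\sqrt T}{y_1}\Big)\ge2p_*$$
for large $T$. Hence $\mathcal E$ contains at least a $p_*$ fraction of all sequences of $T$ probes. Each member of $\mathcal E$ is a test of load at most $y_1T+2Q^2\sqrt T\le y_2T$. □

By Lemma A.3 and the choice of the lists, $\mathrm{OPT}\le y_2T$ in the NO case. In the YES case, an algorithm as in Theorem 5.1 returns a feasible set of value at least $(\rho(a)+\epsilon)T>y_2T$. Running it for its polynomial time bound and checking the output therefore distinguishes the two cases of Theorem A.1. □
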